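\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\rm E}\,}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Multivariate medians in proportional dimension, the centerflat conjecture and Jensen's inequality}

\bigskip

\parbox{0.88\textwidth}{{\bf Abstract. }{\small
We show that every probability distribution on $\R^d$ has, for every
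$m\leq d$, an $m$-dimensional projection in which some point has
halfspace depth at least $\frac12-C\sqrt{m/d}$. The order $\sqrt{m/d}$
is the best possible when $m\geq d^{\delta}$, with $\delta>0$ fixed and
$d$ large. Thus, for fixed $\eps$ and large $d$, the largest dimension
in which depth $\frac12-\eps$ can be guaranteed is of order $\eps^2d$.
Earlier results reached at most logarithmic dimension. We disprove the
centerflat conjecture of Bukh, Matou\v sek and Nivasch. It is known to
hold in codimensions $1$ and $2$, and we show that for large $d$ it
fails in every codimension between $3$ and $cd$. On the other hand, the
order $k/d$ that it predicts for the depth of a $k$-dimensional flat is
correct up to a logarithmic factor. These results give Jensen's
inequality for quasi-convex functions with quantiles close to the
median, the center being a flat instead of a point.}}
\end{center}

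\section{Introduction.}

Every real random variable has a median: a point such that each closed
halfline containing it carries at least half of the mass. For a
distribution $P$ on $\R^d$, the corresponding property of a point $x$ is
measured by the halfspace depth
\[ D(x;P)=\inf\{P(H)\;|\;\mbox{$H$ is a closed halfspace, }x\in H\}. \]
There is always a point of depth at least $1/(d+1)$, and no more can be
guaranteed \cite{rado,dongas}; see \cite{nsw} for a survey.

Baljozovi\'c and Merkle \cite{bm} studied the gap between $1/2$ and
$1/(d+1)$. Depth $1/2$ is restored if halfspaces are replaced by
complements of intervals of a suitable partial order. For the
coordinate-wise order, this amounts to testing only $d$ directions.
Jensen's inequality for medians \cite{merkle} then holds for functions
whose sublevel sets are intervals. For the class of all quasi-convex
functions they had to replace the median by a quantile of order up to
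$d/(d+1)$.

In this paper we ask how large a {\em linear space} of directions can be
tested while the depth stays close to $1/2$. The answer is of the same
form as Milman's version of Dvoretzky's theorem \cite{milman}. Every
distribution has a projection of dimension at least $c\eps^2d$ with a
point of depth at least $1/2-\eps$ (Theorem \ref{exist}). No moment,
symmetry or smoothness assumption is needed. For fixed $\eps$ and large
$d$, the dimension is optimal up to an absolute constant (Theorem
\ref{sharp} and Corollary \ref{dvor}).

A point in an $m$-dimensional projection is the same thing as a flat of
dimension $k=d-m$ in $\R^d$, and in this language the question has been
studied in discrete geometry. Bukh, Matou\v sek and Nivasch \cite{bmn}
conjectured that there is always a $k$-dimensional flat of depth at least
\begin{equation}\label{conj}
\frac{k+1}{k+d+1}=\frac12-\frac{m-1}{2(2d-m+1)} .
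\end{equation}
This is the centerpoint theorem for $k=0$ and the existence of the
median for $k=d-1$. They proved it for $k=d-2$. We show that, in large
dimensions, it is false for $k=d-3$, and for all $k$ between $(1-c)d$
and $d-3$ (Corollary \ref{false}). We also show that depth
$ck/(d\log(ed/k))$ can always be reached (Theorem \ref{small}).

To our knowledge, the best earlier bound valid for all $1<m<d$ is
$\frac1{m+1}+\frac1{3(m+1)^3}$, due to Magazinov and P\'or \cite{mp}.
For $m=d/2$ it is of order $1/d$, whereas our bound is a positive
constant. Klartag \cite{klartag} proved that an absolutely continuous
distribution has an $m$-dimensional marginal that is $\eps$-close to
spherical symmetry if $d\geq(C/\eps)^{Cm}$. This brings the depth near
$1/2$ for fixed $m$, but it gives nothing when $m$ is much larger than
$\log d$. Bukh and Nivasch \cite{bn} showed that (\ref{conj}) cannot be
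exceeded for $k=1$. Centers consisting of several points are considered
in \cite{ps}, and the guaranteed depth for translates of one convex body
is determined in \cite{mn}.

For existence we follow Klartag's plan of first normalizing the
distribution and then applying a Gaussian map. The normalization is that
of Tyler \cite{tyler} and Forster \cite{forster}. It is also used in
\cite{klartag2} and, for computing centerpoints, in \cite{fdec}. The
step that leads to proportional dimension is the observation that, by
the Brascamp--Lieb inequality \cite{ball,barthe}, the image distribution
obeys the Chernoff bounds of an empirical distribution of $d+1$
independent Gaussian vectors. For optimality, one distribution has to
defeat a family of flats with about $md$ parameters. We achieve this by
testing with an average of many almost uncorrelated halfspaces. A related
use of many almost orthogonal states occurs in spin glass theory
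\cite{subag}. The argument in fixed codimension is modeled on the
discrepancy bounds of Beck \cite{beck} and Alexander \cite{alex}. Theorem
\ref{small} adapts the width estimate of Garnaev and Gluskin \cite{gg}.
All proofs are in the Appendix.

{\em Notations.} $X$ is a random vector in $\R^d$ with distribution $P$.
We write $|\cdot|$ for the euclidean norm, and $\|\cdot\|$,
$\|\cdot\|_F$ for the operator and Frobenius norms. A standard Gaussian
vector or matrix has independent $N(0,1)$ entries. The letters $c,C$
denote positive constants that may change from line to line. They are
absolute unless a parameter appears as a subscript. Logarithms are
natural.

\section{Depth of flats.}

A flat of codimension $m$, $1\leq m\leq d$, is a set $F=\{x\;|\;Ax=z\}$,
where $A$ is an $m\times d$ matrix of rank $m$ and $z\in\R^m$.

\begin{dfn}
The depth of a flat $F$ is
\[ D(F;P)=\inf\{P(H)\;|\;\mbox{$H$ is a closed halfspace, }F\subset H\}. \]
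The {\em guaranteed depth} in codimension $m$ is
\[ \alpha(d,m)=\inf_P\ \sup_{{\rm codim}\,F=m}D(F;P), \]
where $P$ runs over all Borel probability measures on $\R^d$.
\end{dfn}

We have $\alpha(d,1)=1/2$ and $\alpha(d,d)=1/(d+1)$. Enlarging a flat
cannot decrease its depth, so $\alpha(d,m)$ is non-increasing in $m$.

\begin{lem}\label{equiv}
For $F=\{x\;|\;Ax=z\}$ and $0<\alpha\leq1$, the following are equivalent:
\begin{itemize}
\item[(i)] $D(F;P)\geq\alpha$;
\item[(ii)] $\Prob(\ip{u}{AX-z}\geq0)\geq\alpha$ for all $u\neq0$, that
is, $z$ has depth at least $\alpha$ for the distribution of $AX$;
\item[(iii)] $F$ meets every closed convex set $V$ with $P(V)>1-\alpha$.
\end{itemize}
\end{lem}

\begin{exm}\label{simplex}
Let $P$ be uniform on the $d+1$ vertices of a simplex. Split the vertices
into $k+1$ non-empty groups, and let $F$ be the flat through the
barycenters of the groups. A halfspace containing $F$ contains a vertex
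from each group, so $D(F;P)\geq(k+1)/(d+1)$.

No $k$-dimensional flat is deeper. Indeed, identify an affine function
with its values at the vertices. The functions vanishing on the flat form
a subspace of $\R^{d+1}$ of dimension $d-k$, which projects bijectively
onto some $d-k$ coordinates. Hence one of these functions equals $-1$ at
$d-k$ vertices.

So the distribution that is worst for points has a flat of depth $1/2$
in codimension about $d/2$. The extremal distributions of the next
section are of a different kind. \eop
\end{exm}

\section{Medians in proportional dimension.}

The next two theorems are our main results.

\begin{thm}\label{exist}
For every probability measure $P$ on $\R^d$ and every $1\leq m\leq d$,
there is a flat $F$ of codimension $m$ with
\[ D(F;P)\geq\frac12-C\sqrt{\frac md}. \]
\end{thm}

\begin{thm}\label{sharp}
Let $0<\delta<1$. If $d\geq d_0(\delta)$ and $d^{\delta}\leq m\leq d$,
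there is an absolutely continuous $P$ on $\R^d$ with compact support,
such that every flat $F$ of codimension $m$ satisfies
\[ D(F;P)\leq\frac12-c_\delta\sqrt{\frac md}. \]
\end{thm}

The distribution in Theorem \ref{sharp} is a smoothed Gaussian sample,
whose size is a large multiple of $d$.

\begin{cor}\label{dvor}
Let $m(d,\eps)$ be the largest $m$ with $\alpha(d,m)\geq\frac12-\eps$.
If $0<\delta<1$, $d\geq d_0(\delta)$ and
$d^{(\delta-1)/2}\leq\eps\leq\frac12$, then
\[ c\,\eps^2d\leq m(d,\eps)\leq C_\delta\,\eps^2d. \]
\end{cor}

The coordinate-wise median of \cite[Theorem 2.2]{bm} is a median for each
coordinate separately. With well chosen coordinates, a single point is
almost a median for every group of up to a small proportion of them.

\begin{thm}\label{sparse}
Suppose that $P$ vanishes on hyperplanes, and let $1\leq s\leq d$. There
is an affine coordinate system in $\R^d$ such that, in the joint
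distribution of any $s$ coordinates of $X$, the origin has depth at least
\begin{equation}\label{sp}
\frac12-C\sqrt{\frac{s\log(ed/s)}{d}} .
\end{equation}
\end{thm}

\section{The centerflat conjecture.}

The conjectured value (\ref{conj}) is at least $\frac12-\frac m{2d}$, so
Theorem \ref{sharp} contradicts it when $m$ is a small multiple of $d$.
For bounded codimension we need a separate result.

\begin{thm}\label{fixed}
Let $m\geq3$ and $d\geq d_0(m)$. There is an absolutely continuous $P$ on
$\R^d$ with compact support, such that every flat $F$ of codimension $m$
satisfies
\[ D(F;P)\leq\frac12-\frac{c_m}{\log d}\;d^{-\frac{m}{2m-2}} . \]
\end{thm}

\begin{cor}\label{false}
There are absolute constants $c>0$ and $d_0$ such that, for $d\geq d_0$,
$3\leq m\leq cd$ and $k=d-m$,
\[ \alpha(d,m)<\frac{k+1}{k+d+1}. \]
\end{cor}

In \cite{bmn} the conjecture is formulated for large finite sets, up to a
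lower order error. That form fails as well. Samples from our
distributions are almost surely in general position, and by the
Vapnik--Chervonenkis theorem their empirical measures converge to $P$
uniformly on halfspaces.

Although the formula (\ref{conj}) is wrong, its order of magnitude is
nearly right for every $k$.

\begin{thm}\label{small}
Let $1\leq k\leq d-1$. Every probability measure $P$ on $\R^d$ has a
$k$-dimensional flat $F$ with
\[ D(F;P)\geq\frac{k}{500\,(d+1)\log\big(e(d+1)/k\big)} . \]
\end{thm}

By Example \ref{simplex}, $\alpha(d,d-k)\leq(k+1)/(d+1)$. We do not know
whether the logarithm in Theorem \ref{small} is needed, and we do not
decide the conjecture (\ref{conj}) for lines. For fixed $m\geq3$, our
bounds on $\frac12-\alpha(d,m)$ have the exponents $\frac12$ and
$\frac12+\frac1{2m-2}$, and the exact exponent remains open.

\section{Jensen's inequality on flats.}

As in \cite{bm}, we consider functions $f:\R^d\to\R$ whose sublevel sets
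are closed and convex, that is, lower semicontinuous quasi-convex
functions. The largest quantile of $f(X)$ of order $1-\alpha$ is
\[ Q_{1-\alpha}(f)=\sup\{t\;|\;\Prob(f(X)\geq t)\geq\alpha\}. \]

\begin{thm}\label{jensen}
Let $0<\alpha\leq\frac12$. A flat $F$ satisfies
\begin{equation}\label{jen}
\inf_{x\in F}f(x)\leq Q_{1-\alpha}(f)
\end{equation}
for all lower semicontinuous quasi-convex $f$ if and only if
$D(F;P)\geq\alpha$. In particular, for $0<\eps<\frac12$, every $P$ has a
flat of codimension at least $c\eps^2d$ on which (\ref{jen}) holds with
the quantile of order $\frac12+\eps$. In the range of Corollary
\ref{dvor}, this codimension is optimal up to a factor depending only on
$\delta$.
\end{thm}

For a single point, (\ref{jen}) is the inequality of
\cite[Theorem 7.2]{bm}. One can also keep the center a point and restrict
the functions instead. The case $s=1$ below corresponds to functions
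whose sublevel sets are boxes.

\begin{cor}\label{jenpoint}
Under the assumptions of Theorem \ref{sparse}, suppose that the number
$\alpha$ given by (\ref{sp}) is positive. In the coordinates of that
theorem, $f(0)\leq Q_{1-\alpha}(f)$ whenever $f$ is a finite maximum of
lower semicontinuous quasi-convex functions, each depending on at most
$s$ coordinates.
\end{cor}

\appendix
\section{APPENDIX: PROOFS AND AUXILIARY RESULTS}

We use the following standard facts. For (F1)--(F3) see \cite{lt,versh}.

\begin{itemize}
\item[(F1)] For $0<t\leq1$, any subset of the unit ball of an
$l$-dimensional normed space contains a $t$-net with at most $(3/t)^l$
points.

\item[(F2)] A $K$-Lipschitz function $f$ of a standard Gaussian vector
has variance at most $K^2$, and
$\Prob(f\leq\E f-t)\leq e^{-t^2/(2K^2)}$. A standard Gaussian $N\times p$
matrix $B$ satisfies $\Prob(\|B\|>\sqrt N+\sqrt p+t)\leq e^{-t^2/2}$.

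\item[(F3)] (Dudley) Let $(Z_y)$ be a continuous centered Gaussian
process on the ball $|y|\leq2$ in $\R^m$, with
$\|Z_y-Z_{y'}\|_{L_2}\leq\sigma|y-y'|$. Then, for $0<\zeta\leq1$,
\[ \Big\|\sup_{|y-y'|\leq\zeta}|Z_y-Z_{y'}|\Big\|_{L_2}
\leq C\sigma\int_0^\zeta\sqrt{m\log(6/r)}\,dr\leq C\sigma\sqrt{m\zeta}. \]

\item[(F4)] (Maurey--Pisier \cite{pisier}) Let $B,B'$ be independent
standard Gaussian vectors, $f$ a smooth Lipschitz map into a
finite-dimensional space, and $\Psi$ a convex function on that space.
Then $\E\Psi(f(B)-\E f(B))\leq\E\Psi(\frac\pi2f'(B)B')$.

\item[(F5)] (Gordon \cite{gordon}) Let $K$ be a non-empty closed subset
of the unit sphere of $\R^n$. For a standard Gaussian $k\times n$ matrix
$\Gamma$ and a standard Gaussian $g\in\R^n$,
\[ \E\min_{v\in K}|\Gamma v|\geq\frac{k}{\sqrt{k+1}}-\E\max_{v\in K}\ip gv. \]
\end{itemize}

{\sc Proof of Lemma \ref{equiv}.} A linear functional that is bounded
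below on $F$ is constant on $F$, and so it has the form $\ip u{Ax}$.
Hence (i) and (ii) are equivalent.

Assume (i), and suppose that a closed convex set $V$ with
$P(V)>1-\alpha$ misses $F$. After intersecting $V$ with a large ball, we
may take it compact. Then some closed halfspace contains $F$ and misses
$V$, which contradicts (i).

If (ii) fails for some $u$, then for small $t>0$ the set
$\{x\;|\;\ip u{Ax-z}\leq-t\}$ violates (iii). \eop

\begin{lem}\label{smooth}
Let $\alpha>0$. If every $P$ on $\R^d$ that vanishes on hyperplanes has a
flat of codimension $m$ and depth at least $\alpha$, then every $P$ has
one.
\end{lem}

\begin{proof}
Let $X_j=X+g/j$, with $g$ standard Gaussian and independent of $X$. Let
$F_j$ be a flat of codimension $m$ and depth at least $\alpha$ for $X_j$.
Some closed ball has probability greater than $1-\alpha$ for all $X_j$.
By Lemma \ref{equiv}, it contains points $x_j\in F_j$. Write
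$F_j=x_j+E_j$, with $E_j$ a linear subspace, and pass to a subsequence
along which $x_j\to x$ and $E_j\to E$.

A unit vector $u\perp E$ is a limit of unit vectors $u_j\perp E_j$, and
$\ip{u_j}{X_j-x_j}\to\ip u{X-x}$ pointwise. Therefore
\[ \Prob(\ip u{X-x}\geq0)\geq\limsup_j\Prob(\ip{u_j}{X_j-x_j}\geq0)\geq\alpha, \]
and $x+E$ is the required flat.
\end{proof}

In the proofs of the existence theorems we put $n=d+1$ and
$\tilde X=(1,X)\in\R^n$. The next two lemmas are known, and we include
their short proofs. For the first one see \cite{tyler,forster,klartag2}.
The second is a Gaussian form of the geometric Brascamp--Lieb inequality
\cite{ball,barthe}, proved by heat flow as in \cite{cll}.

\begin{lem}\label{position}
If $P$ vanishes on hyperplanes, there is an invertible $n\times n$ matrix
$T$ such that the distribution $\pi$ of $\theta=T\tilde X/|T\tilde X|$
satisfies
\begin{equation}\label{iso}
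\int\ip v\theta^2\,d\pi(\theta)=|v|^2/n,\qquad v\in\R^n .
\end{equation}
\end{lem}

\begin{proof}
By compactness of the sphere, there is $\kappa\in(0,1)$ with
$\Prob(|\ip v{\tilde X}|<\kappa|\tilde X|)\leq\frac1{2n}$ for all unit
$v$. Put $\Psi(T)=\E\log(|T\tilde X|/|\tilde X|)$ for $\det T=1$.

Let $s=\|T\|\geq1$. Then $|Ty|\geq s^{1-n}|y|$ for all $y$, and there is
a unit $v$ such that $|Ty|\geq s|\ip vy|$ for all $y$. If $p$ is the
above probability for this $v$, then
\[ \Psi(T)\geq(1-p)\log(\kappa s)+p(1-n)\log s\geq\log\kappa+\tfrac12\log s. \]
So $\Psi$ attains its minimum. At a minimizer $T$, differentiate
$\Psi(e^{tS}T)$ at $t=0$. This gives $\E\ip\theta{S\theta}=0$ for every
symmetric $S$ of trace zero, which implies (\ref{iso}).
\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\R^m$, and let $G$ be a
standard Gaussian $m\times n$ matrix. We denote by $\pi_G$ the image of
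$\pi$ under $G$, and we write $\mu(f)$ for $\int f\,d\mu$.

\begin{lem}\label{bl}
Let $\pi$ be a probability measure on the unit sphere satisfying
(\ref{iso}). For every bounded Borel function $f$ on $\R^m$,
\begin{equation}\label{chern}
\E e^{n\pi_G(f)}\leq\gamma(e^f)^n .
\end{equation}
\end{lem}

\begin{proof}
For each unit $\theta$, the vector $G\theta$ has distribution $\gamma$.
By bounded approximation in $L_1(\gamma)$, we may therefore assume that
$f$ is smooth with bounded derivatives. For $0\leq t\leq1$, put
\[ f_t(y)=\log\int e^{f(y+\sqrt{1-t}\,w)}\,d\gamma(w). \]
Then $\partial_tf_t+\frac12\sum_i\partial_i^2f_t=-\frac12|\nabla f_t|^2$.
Let $G_t$ be a standard Brownian motion in the space of $m\times n$
matrices, and let $M_t=n\int f_t(G_t\theta)\,d\pi(\theta)$. By It\^o's
formula,
\[ dM_t=\ip{V_t}{dG_t}-\frac n2\int|\nabla f_t(G_t\theta)|^2d\pi\;dt,
\qquad V_t=n\int\nabla f_t(G_t\theta)\,\theta^{T}d\pi . \]
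The functions $\sqrt n\,\theta_j$ are orthonormal in $L_2(\pi)$, so
Bessel's inequality gives
$\|V_t\|_F^2\leq n\int|\nabla f_t(G_t\theta)|^2d\pi$. Hence $e^{M_t}$ is a
bounded supermartingale, and $\E e^{M_1}\leq e^{M_0}$ is (\ref{chern}).
\end{proof}

Suppose that $|f|\leq1$ and $\gamma(f^2)\leq\sigma^2$. Since
$e^x\leq1+x+x^2$ for $|x|\leq1$, we have
$\gamma(e^{tf})\leq\exp(t\gamma(f)+t^2\sigma^2)$ for $0\leq t\leq1$.
Apply (\ref{chern}) to $tf$, with $t=\min\{1,\sigma^{-1}\sqrt{L/n}\}$,
and use Markov's inequality. For every $L>0$, this gives
\begin{equation}\label{bern}
\Prob\Big(\pi_G(f)-\gamma(f)>2\sigma\sqrt{L/n}+2L/n\Big)\leq e^{-L}.
\end{equation}

\begin{lem}\label{chain}
Let $\pi$ be as in Lemma \ref{bl}, let $m\leq L\leq n$, and put
$H_u=\{y\in\R^m\;|\;\ip uy\geq0\}$. With probability at least
$1-5e^{-L}$,
\[ \pi_G(H_u)\geq\tfrac12-C\sqrt{L/n}\qquad\mbox{for all unit }u\in\R^m. \]
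\end{lem}

\begin{proof}
Put $\eps=\sqrt{L/n}$, and let $J\geq1$ be the least integer with
$2^{-J}\leq\eps^2$. Note that $J^2\eps\leq C$. Let $\mathcal N_0$ consist
of one unit vector $u_0$. For $1\leq j\leq J$, let $\mathcal N_j$ be a
$2^{-j}$-net of the unit sphere, with at most $(3\cdot2^j)^m$ points.
Then $\mathcal N_j\times\mathcal N_{j-1}$ has at most $e^{4jL}$ elements.
We claim that, outside of an event of probability at most $5e^{-L}$, the
following four statements hold.
\begin{itemize}
\item[(a)] $\pi_G(H_{u_0})\geq\frac12-4\eps$.
\item[(b)] If $1\leq j\leq J$, $v\in\mathcal N_j$,
$w\in\mathcal N_{j-1}$ and $|v-w|\leq4\cdot2^{-j}$, then
\[ \pi_G(H_w)-\pi_G(H_v)\leq C\big(\sqrt j\,2^{-j/2}\eps+j\eps^2\big). \]
\item[(c)] $\pi_G\{y\;|\;|\ip vy|\leq\eps\}\leq C\eps$ for all
$v\in\mathcal N_J$.
\item[(d)] $\|G\|\leq4\sqrt n$.
\end{itemize}
By (\ref{bern}) and (F2), each of (a) and (d) fails with probability at
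most $e^{-L}$. For (b), use $\gamma(H_v\triangle H_w)\leq|v-w|/2$ and
(\ref{bern}) with $5jL$ in place of $L$. The probability of failure is at
most $\sum_{j\geq1}e^{-jL}\leq2e^{-L}$. The slabs in (c) have Gaussian
measure at most $\eps$. So (\ref{bern}), with $5JL$ in place of $L$,
shows that (c) fails with probability at most $e^{-L}$.

Given a unit $u$, let $u_j$ be a nearest point of $\mathcal N_j$. Summing
(b) along $u_0,\ldots,u_J$ and using (a), we get
$\pi_G(H_{u_J})\geq\frac12-C\eps$. If $y\in H_{u_J}\setminus H_u$, then
$|\ip{u_J}y|\leq\eps$ or $|\ip{u-u_J}y|>\eps$. The first possibility is
covered by (c). By Chebyshev's inequality, (\ref{iso}) and (d), the
second has $\pi_G$-measure at most
\[ \eps^{-2}\,|G^T(u-u_J)|^2/n\leq16\eps^2 .\qedhere \]
\end{proof}

{\sc Proof of Theorem \ref{exist}.} We may assume that the claimed bound
is positive, that $2m\leq n$ and, by Lemma \ref{smooth}, that $P$
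vanishes on hyperplanes. Take $T$ and $\pi$ from Lemma \ref{position},
and write $GT(1,x)=Ax-z$. Almost surely $A$ has rank $m$. For fixed $G$
we have
\[ \Prob(\ip u{AX-z}\geq0)=\pi_G(H_u). \]
Since $5e^{-2}<1$, Lemma \ref{chain} with $L=2m$ provides a suitable $G$.
\eop

{\sc Proof of Theorem \ref{sparse}.} Put $L=s\log(ed/s)+2$. If $L>n$, the
bound (\ref{sp}) is negative for large $C$, so assume $L\leq n$. Let $G$
be a standard Gaussian $d\times n$ matrix, and take the components of
$GT(1,x)$ as the new coordinates. Almost surely this change of
coordinates is invertible. Apply Lemma \ref{chain} to each set of $s$
rows of $G$. The total probability of failure is at most
$5\binom ds e^{-L}\leq5e^{-2}<1$. \eop

{\sc Proof of Theorem \ref{small}.} Let $\alpha$ be the claimed bound. As
before, assume that $P$ vanishes on hyperplanes, and take $T$ and $\pi$
from Lemma \ref{position}. Put
\[ K=\Big\{v\in\R^n\;\Big|\;|v|=1,\ \int|\ip v\theta|\,d\pi\leq2\sqrt{\alpha/n}\Big\}. \]
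We first find a $k\times n$ matrix $\Gamma$ whose kernel misses $K$. We
may suppose that $K$ is non-empty. For $v\in K$ and $\tau>0$,
(\ref{iso}) and the Cauchy--Schwarz inequality give
\[ \ip gv=n\int\ip g\theta\ip v\theta\,d\pi
\leq2\tau\sqrt{\alpha n}+\sqrt n\Big(\int(|\ip g\theta|-\tau)_+^2\,d\pi\Big)^{1/2}. \]
A standard normal $Z$ satisfies $\E(|Z|-\tau)_+^2\leq e^{-\tau^2/2}$.
With $\tau^2=2\log(1/\alpha)$, we obtain
\[ \E\max_{v\in K}\ip gv\leq(2\tau+1)\sqrt{\alpha n}
\leq5\sqrt{\alpha n\log(1/\alpha)}<\sqrt{k/2}\leq\frac k{\sqrt{k+1}}, \]
where we used $\log(1/\alpha)\leq7\log(en/k)$. Now (F5) provides
$\Gamma$.

Choose a subspace $W\subset\ker\Gamma$ of dimension $d-k$, orthogonal to
$\int\theta\,d\pi$. For $v\in W$, put $\ell_v(x)=\ip v{T(1,x)}$. No
$\ell_v$ is a non-zero constant, because $\int\ip v\theta\,d\pi=0$. Hence
the $\ell_v$ are exactly the affine functions vanishing on some
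$k$-dimensional flat $F$. Suppose that a unit $v\in W$ has
$\Prob(\ell_v(X)\geq0)\leq\alpha$. Then
\[ \int|\ip v\theta|\,d\pi=2\int\ip v\theta_+\,d\pi\leq2\sqrt{\alpha/n}, \]
so $v\in K$, a contradiction. Thus $D(F;P)\geq\alpha$. \eop

We turn to the distributions without deep flats. For a probability
measure $\mu$ on $\R^m\setminus\{0\}$, let
\[ \Delta(\mu)=\sup_{u\in\R^m}\int\sgn\ip uy\,d\mu(y). \]
This number does not change under radial projection of $\mu$ to the unit
sphere.

Both of our examples have the following form. Let $\mathbf X$ be an
$N\times d$ matrix with rows $x_1,\ldots,x_N$ and with
$\|\mathbf X\|\leq3\sqrt N$, and let $0<\tau\leq1$. We take for $P$ the
distribution of
\begin{equation}\label{mix}
X=x_I+\tau V,
\end{equation}
where $I$ is uniform on $\{1,\ldots,N\}$, and $V$ is independent of $I$
and uniform in the unit ball. By (F2), a standard Gaussian $\mathbf X$
with $N\geq d$ violates the norm bound with probability at most
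$e^{-N/2}$.

Write a flat as $F=\{x\;|\;Ax=z\}$, where $A$ has orthonormal rows, and
let $\mu_F$ be the distribution of $AX-z$. Since $P$ has a density,
\begin{equation}\label{dd}
D(F;P)=\tfrac12-\tfrac12\Delta(\mu_F).
\end{equation}
Also, $\E\ip vX^2\leq10$ for unit $v$. Chebyshev's inequality in the
direction $A^Tz/|z|$ shows that
\begin{equation}\label{far}
D(F;P)\leq\tfrac14\qquad\mbox{if }|z|>7 .
\end{equation}

The next lemma is the main step in the proof of Theorem \ref{sharp}. It
says that a Gaussian sample cannot be made well balanced by moving its
points a small constant distance. We write $W_2$ for the quadratic
Wasserstein distance, and $\nu_Y$ for the empirical measure of
$Y=(y_1,\ldots,y_N)$.

\begin{lem}\label{key}
For every integer $q\geq1$ there are $\eta,\rho_0\in(0,\frac12)$ and
$m_0$ with the following property. Let $m\geq m_0$ be even,
$m\leq N\leq m^q$ and $\lambda=\sqrt{m/N}$. For $Y\in(\R^m)^N$, put
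\[ \rho(Y)=\inf\{W_2(\nu_Y,\mu)\;|\;\mu(\{0\})=0,\ \Delta(\mu)\leq\eta\lambda\}. \]
If $y_1,\ldots,y_N$ are independent with distribution $N(0,I_m/m)$, then
\begin{equation}\label{tail}
\Prob(\rho(Y)\leq\rho_0-t)\leq e^{-Nmt^2/2},\qquad t>0 .
\end{equation}
\end{lem}

\begin{proof}
We have $|\rho(Y)-\rho(Y')|\leq N^{-1/2}\|Y-Y'\|_F$. So $\rho$ is an
$(Nm)^{-1/2}$-Lipschitz function of the standard Gaussian matrix
$\sqrt m\,Y$. By (F2), it suffices to prove that $\E\rho\geq\rho_0$.
Throughout, $m$ is large in terms of $q$.

\smallskip
$1^\circ$ {\em The test function.} Let $m=2p$, and write $y_i=(a_i,b_i)$
with $a_i,b_i\in\R^p$. Put $\hat a_i=a_i/|a_i|$. Let $\mathcal A$ be the
event that
\[ \tfrac12\leq|a_i|\leq1\quad\mbox{and}\quad
|\ip{\hat a_i}{\hat a_j}|\leq m^{-1/4}\qquad\mbox{for all }i\neq j. \]
Each of these conditions fails with probability at most $2e^{-c\sqrt m}$,
so $\Prob(\mathcal A)\geq\frac12$. In steps $1^\circ$--$3^\circ$, we fix
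$a_1,\ldots,a_N$ satisfying $\mathcal A$.

Let $\xi$ be a standard Gaussian vector in $\R^p$, independent of $Y$.
Let $\chi$ be the Hermite polynomial of degree $l=4q$, with positive
leading coefficient and $\E\chi(Z)^2=1$ for a standard normal $Z$. Put
$\chi_i=\chi(\ip\xi{\hat a_i})$. These are even functions of $\xi$, and
for $i\neq j$,
\[ 0\leq\E_\xi\,\chi_i\chi_j=\ip{\hat a_i}{\hat a_j}^l\leq m^{-q}\leq1/N. \]
Their Gram matrix thus has norm at most $2$. Hence the operator
\[ U:\R^N\to L_2(\xi),\qquad Uw=N^{-1/2}\sum_iw_i\chi_i , \]
satisfies $\|U\|\leq\sqrt{2/N}$.

Let $\psi(t)=\E\sgn(t+Z)$. Then $\psi$ is odd, $\psi'=2\phi$ where $\phi$
is the standard normal density, and $|\psi|,|\psi'|,|\psi''|\leq1$.
Gaussian integration by parts gives
\[ \kappa(r):=\E\psi'(rZ)\chi(Z)=\frac{2r^l\,\E\phi^{(l)}(rZ)}{\sqrt{l!}}
=\frac{2r^l\,\phi^{(l)}(0)}{\sqrt{l!}\,(1+r^2)^{(l+1)/2}} . \]
This is positive for $r>0$, since $4$ divides $l$. Put
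$\beta=\frac18\min_{1/2\leq r\leq1}\kappa(r)\in(0,\frac18]$.

Let $B$ be the standard Gaussian $N\times p$ matrix with rows
$\sqrt m\,b_i$. For $y=(a,b)\in\R^m$, define
\[ h(y)=\E_\xi\,\psi\big(\ip\xi a+\beta\,UBb\big)=\E_\xi\,\psi(\ip{u(\xi)}y),
\qquad u(\xi)=\Big(\xi,\ \beta\lambda\sum_j\chi_jb_j\Big). \]
For $|y|=1$ we have $\psi(\ip uy)=\E_g\sgn\ip{u+g}y$, with $g$ standard
Gaussian in $\R^m$. Therefore
\begin{equation}\label{test}
\nu(h)\leq\Delta(\nu)\qquad\mbox{for every probability measure $\nu$ on the unit sphere.}
\end{equation}

\smallskip
$2^\circ$ {\em Its values at the sample points.} Write
$\ip{u(\xi)}{y_i}=s+w+t$, where
\[ s=\ip\xi{a_i},\qquad w=\beta\lambda\sum_{j\neq i}\chi_j\ip{b_j}{b_i},
\qquad t=\beta\lambda\chi_i|b_i|^2 . \]
Taking expectations over $\xi$ and $B$, we have
\[ \E w^2=\beta^2\lambda^2(N-1)\frac p{m^2}\leq\beta^2,\qquad
\E t^2=\beta^2\lambda^2\,\frac{p(p+2)}{m^2}\leq\beta^2\lambda^2 . \]
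Changing the signs of $\xi$ and of all $b_j$ with $j\neq i$ shows that
$\E\psi(s+w)=0$. Further,
\[ \E\psi'(s)t=\tfrac12\beta\lambda\,\kappa(|a_i|)\geq4\beta^2\lambda . \]
Finally, $|\psi(s+w+t)-\psi(s+w)-\psi'(s)t|\leq|t|(|w|+|t|)$, and the
right hand side has mean at most $2\beta^2\lambda$, because
$\lambda\leq1$. Hence
\begin{equation}\label{signal}
\E_B\,\nu_Y(h)\geq2\beta^2\lambda .
\end{equation}

\smallskip
$3^\circ$ {\em Its modulus of continuity.} For $0<\zeta\leq1$, let
\[ \Omega=\sup\{|h(y)-h(y')|\;:\;|y|,|y'|\leq2,\ |y-y'|\leq\zeta\}. \]
We claim that, with an absolute constant $C_1\geq1$,
\begin{equation}\label{modulus}
(\E_B\,\Omega^2)^{1/2}\leq C_1\sqrt\zeta\,\lambda .
\end{equation}
The symmetry $(\xi,B)\mapsto(-\xi,-B)$ gives $\E_Bh(y)=0$ for each fixed
$y$. The derivative of $h(y)$ with respect to $B$, in the direction $B'$,
is
\[ Z_y=\beta\ip{v(y)}{B'b},\qquad
v(y)=U^*\big[\psi'(\ip\xi a+\beta\,UBb)\big]\in\R^N . \]
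The bounds on $U$, $\psi'$ and $\psi''$ imply that
\[ |v(y)|\leq\sqrt{2/N},\qquad
|v(y)-v(y')|\leq\sqrt{2/N}\,\big(1+\sqrt{2/N}\,\|B\|\big)\,|y-y'| . \]
Let $B'$ be an independent copy of $B$. Given $B$, the process $Z_y$ is
centered Gaussian, and for $|y|,|y'|\leq2$,
\[ \|Z_y-Z_{y'}\|_{L_2}=\beta\,\|v(y)b^T-v(y')b'^{\,T}\|_F
\leq\frac C{\sqrt N}\Big(1+\frac{\|B\|}{\sqrt N}\Big)|y-y'| . \]
Apply (F4) to the values of $h$ on a finite subset of the ball, with
$\Psi$ the square of the largest difference over pairs at distance at
most $\zeta$. Then apply (F3) conditionally on $B$, and use
$\E\|B\|^2\leq CN$. Letting the finite subsets increase to a dense set,
we obtain (\ref{modulus}).

\smallskip
$4^\circ$ {\em Conclusion.} Put $\eta=\beta^2/2$, and choose $\zeta$ so
that $C_1\sqrt\zeta=\beta^2/5$. Define $R\geq0$ by
$R^2=\frac1N\sum_i(|y_i|-1)^2$. Then $\E R^2\leq\E(|y_1|^2-1)^2=2/m$.

Let $\mu$ be any measure allowed in the definition of $\rho$, and let
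$\nu$ be its radial projection. Since
$\big|y-y'/|y'|\big|\leq\big||y|-1\big|+2|y-y'|$, we have
$W_2(\nu_Y,\nu)\leq R+2W_2(\nu_Y,\mu)$. Dividing a segment into pieces of
length at most $\zeta$, we see that
\[ |h(y)-h(y')|\leq\Omega\,(1+|y-y'|/\zeta)\qquad\mbox{for }|y|,|y'|\leq2. \]
Combining this with (\ref{test}) and taking the infimum over $\mu$, we
get
\[ \nu_Y(h)\leq\eta\lambda+\Omega\,\big(1+(R+2\rho)/\zeta\big), \]
provided that all $|y_i|\leq2$. Given $\mathcal A$, this proviso fails
only if some $|b_i|>1$. That has probability at most
$Ne^{-cm}\leq\beta^2\lambda/2$, and in any case $\nu_Y(h)\leq1$.

Now take the expectation conditional on $\mathcal A$. By (\ref{signal}),
(\ref{modulus}) and the Cauchy--Schwarz inequality,
\[ 2\beta^2\lambda\leq\beta^2\lambda+\frac{\beta^2\lambda}5
\Big(1+\frac1\zeta\,\E\big[(R+2\rho)^2\,\big|\,\mathcal A\big]^{1/2}\Big). \]
So the square root on the right is at least $4\zeta$, and
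$\|R+2\rho\|_{L_2}\geq4\zeta/\sqrt2$. For large $m$, this gives
$\|\rho\|_{L_2}\geq\zeta$. The variance of $\rho$ is at most $1/(Nm)$,
hence $\E\rho\geq\zeta/2=:\rho_0$.
\end{proof}

{\sc Proof of Theorem \ref{sharp}.} Every flat of codimension $m$ lies in
one of codimension $m-1$. So it suffices to treat even $m$ with
$d^\delta/2\leq m\leq d$. Apply Lemma \ref{key} with
$q=\lceil3/\delta\rceil$, and put
\[ t=\rho_0/8,\qquad M=\big\lceil2t^{-2}(1+\log(3/t))\big\rceil,\qquad N=Md . \]
For $d\geq d_0(\delta)$ we have $m\geq m_0$, $m\leq N\leq m^q$ and
$8/\sqrt m<4t$.

Let $\mathbf X$ be a standard Gaussian $N\times d$ matrix. For an
$m\times d$ matrix $A$ with orthonormal rows, the sample
$Y_A=(Ax_i/\sqrt m)_{i\leq N}$ is distributed as in Lemma \ref{key}. By
(F1), the set of all such $A$ has a $t$-net in the operator norm with at
most $(3/t)^{md}$ elements. Since
\[ (3/t)^{md}e^{-Nmt^2/2}+e^{-N/2}\leq e^{-md}+e^{-N/2}<1, \]
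(\ref{tail}) allows us to fix $\mathbf X$ so that
$\|\mathbf X\|\leq3\sqrt N$ and $\rho(Y_A)>7t$ for all $A$ in the net. If
$\|A-A'\|\leq t$, then
\[ |\rho(Y_A)-\rho(Y_{A'})|\leq\frac{\|\mathbf X\|\,\|A-A'\|_F}{\sqrt{mN}}\leq3t . \]
Hence $\rho(Y_A)>4t$ for every $A$ with orthonormal rows.

Define $P$ by (\ref{mix}) with $\tau=1$, and let $F=\{x\;|\;Ax=z\}$. If
$|z|\leq7$, the distribution of $(AX-z)/\sqrt m$ is at $W_2$-distance at
most $8/\sqrt m<4t$ from $\nu_{Y_A}$. By the definition of $\rho$, it
follows that $\Delta(\mu_F)>\eta\lambda$. In view of (\ref{dd}) and
(\ref{far}), every flat of codimension $m$ satisfies
\[ D(F;P)\leq\frac12-\frac\eta2\sqrt{\frac m{Md}} . \]
Since $\eta$ and $M$ depend only on $\delta$, the theorem is proved. \eop

{\sc Proof of Corollary \ref{dvor}.} By Theorem \ref{exist} and
$\alpha(d,1)=\frac12$, we have
$m(d,\eps)\geq\max\{1,\lfloor\eps^2d/C^2\rfloor\}$. In the other
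direction, either $m(d,\eps)<d^\delta\leq\eps^2d$, or Theorem \ref{sharp}
gives $m(d,\eps)\leq\eps^2d/c_\delta^2$. \eop

{\sc Proof of Theorem \ref{fixed}.} Let $N=\lceil Md\log d\rceil$, where
$M$ is large in terms of $m$, and put $t=N^{-6}$. For unit vectors, let
${\rm dist}(\theta,\theta')=\min|\theta\pm\theta'|$. This is a metric on
the projective space, and
$|\ip\theta{\theta'}|=1-\frac12{\rm dist}(\theta,\theta')^2$.

\smallskip
$1^\circ$ {\em Choice of the sample.} Let $\mathbf X$ be a standard
Gaussian $N\times d$ matrix. Fix $A$ with orthonormal rows and $z$ with
$|z|\leq7$. Put $y_i=Ax_i-z$ and $\theta_i=y_i/|y_i|$. The $\theta_i$ are
independent, and their density on the sphere is at most $C_m$. Choose
$r=c_mN^{-1/(m-1)}$ so that, given $\theta_1,\ldots,\theta_{i-1}$, the
point $\theta_i$ is within distance $2r$ of one of them with probability
at most $(2e)^{-4}$. If this happens, call the index $i$ {\em crowded}.
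The probability that at least $N/4$ indices are crowded is at most
$2^N(2e)^{-N}=e^{-N}$.

Let $S$ be the set of indices $i$ with ${\rm dist}(\theta_i,\theta_j)>r$
for all $j\neq i$. An index outside of $S$ that is not crowded has a
later index within distance $r$, and that later index is crowded. Two
such indices cannot share it, by the triangle inequality. So the number
of indices outside of $S$ is at most twice the number of crowded ones.

Also, $\Prob(|y_i|<1/N)\leq1/N$, and $2^NN^{-N/32}\leq e^{-N}$ for large
$N$. Thus, with probability at least $1-2e^{-N}$,
\begin{equation}\label{spread}
\#S\geq N/2\qquad\mbox{and}\qquad\#\{i\;|\;|y_i|<1/N\}\leq N/32 .
\end{equation}
Take $t$-nets for $A$, in the operator norm, and for $z$. They give at
most $e^{Cmd\log N}$ pairs $(A,z)$. If $M$ and then $d$ are large, we can
fix $\mathbf X$ so that $\|\mathbf X\|\leq3\sqrt N$ and (\ref{spread})
holds for all these pairs. Define $P$ by (\ref{mix}) with $\tau=t$.

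\smallskip
$2^\circ$ {\em Odd moments.} By (\ref{far}), we need only consider flats
$F=\{x\;|\;Ax=z\}$ with $|z|\leq7$. Let $y_i$, $\theta_i$ and $S$ refer
to a pair in the net that approximates $(A,z)$. Let $\nu$ be the
distribution of $\Theta=(AX-z)/|AX-z|$. We have
$|AX-z-y_I|\leq5t\sqrt N$. So, by (\ref{spread}),
\begin{equation}\label{close}
|\Theta-\theta_I|\leq10\,tN^{3/2}\qquad\mbox{with probability at least }31/32.
\end{equation}

Put $J=\lceil4r^{-2}\log(8N)\rceil$. Since $m\geq3$, we have $J\leq N^2$
for large $d$. For $J\leq j\leq2J$, let
\[ h_j(\theta)=\sum_{i\in S}\ip\theta{\theta_i}^{2j+1}. \]
A term with ${\rm dist}(\theta,\theta_i)\geq r/2$ has absolute value at
most $e^{-Jr^2/4}\leq1/(8N)$, and there is at most one other term. Hence
$|h_j|\leq2$ on the sphere. The same estimate gives
\[ \frac1N\sum_{i=1}^Nh_j(\theta_i)\geq\frac{\#S}N\cdot\frac78\geq\frac7{16}. \]
On the unit ball, $h_j$ is Lipschitz with constant $N(4J+1)\leq5N^3$. By
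(\ref{close}),
\[ \nu(h_j)\geq\frac7{16}-50N^{-3/2}-\frac4{32}\geq\frac14 . \]
Now $\nu(h_j)$ is the inner product of the tensors
$\int\theta^{\otimes(2j+1)}d\nu$ and
$\sum_{i\in S}\theta_i^{\otimes(2j+1)}$. The second one has squared norm
$\sum_{i\in S}h_j(\theta_i)\leq2N$. Therefore
\[ e_j:=\Big|\int\theta^{\otimes(2j+1)}d\nu\Big|^2\geq\frac1{32N},\qquad J\leq j\leq2J . \]

\smallskip
$3^\circ$ {\em Conclusion.} We have
$\arcsin x=\sum_{j\geq0}\omega_jx^{2j+1}$, with
$\omega_j\geq c(j+1)^{-3/2}$. For a standard Gaussian $g\in\R^m$,
Sheppard's formula gives
\begin{align*}
\Delta(\nu)^2&\geq\E\Big(\int\sgn\ip g\theta\,d\nu\Big)^2
=\frac2\pi\iint\arcsin\ip\theta{\theta'}\,d\nu\,d\nu\\
&=\frac2\pi\sum_{j\geq0}\omega_je_j\geq\frac c{N\sqrt J}.
\end{align*}
Thus $\Delta(\mu_F)\geq c_mN^{-m/(2m-2)}(\log N)^{-1/4}$. Since
$\frac m{2m-2}+\frac14\leq1$ for $m\geq3$, the theorem follows from
(\ref{dd}). \eop

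{\sc Proof of Corollary \ref{false}.} By (\ref{conj}), it suffices to
show that $\frac12-\alpha(d,m)\geq m/d$. If $3\leq m\leq d^{1/5}$, then
monotonicity and Theorem \ref{fixed} in codimension $3$ give, for large
$d$,
\[ \tfrac12-\alpha(d,m)\geq c\,d^{-3/4}/\log d\geq d^{-4/5}\geq m/d . \]
If $d^{1/5}\leq m\leq c_{1/5}^2\,d$, the inequality follows from Theorem
\ref{sharp} with $\delta=1/5$. \eop

{\sc Proof of Theorem \ref{jensen}.} Let $D(F;P)\geq\alpha$ and
$t>Q_{1-\alpha}(f)$. The closed convex set $\{f\leq t\}$ has probability
greater than $1-\alpha$, so it meets $F$ by Lemma \ref{equiv}. This
proves (\ref{jen}).

Conversely, apply (\ref{jen}) to an affine function $f$ vanishing on $F$.
Then $\Prob(f(X)\geq t)\geq\alpha$ for all $t<0$, hence also for $t=0$.
This is condition (ii) of Lemma \ref{equiv}. The remaining statements
follow from Theorem \ref{exist} (or from the univariate median, when
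$\eps^2d<C^2$) and Corollary \ref{dvor}. \eop

{\sc Proof of Corollary \ref{jenpoint}.} Let $f=\max_jf_j$. Each $f_j$ is
constant on a flat through the origin defined by the vanishing of $s$
coordinates, and that flat has depth at least $\alpha$. By Theorem
\ref{jensen}, $f_j(0)\leq Q_{1-\alpha}(f_j)\leq Q_{1-\alpha}(f)$. \eop

\begin{thebibliography}{99}

\bibitem{alex} R. Alexander, {\em Geometric methods in the study of
irregularities of distribution}, Combinatorica {\bf 10} (1990), 115--136.

\bibitem{bm} \DJ. Baljozovi\'c and M. Merkle, {\em Spatial medians, depth
functions and multivariate Jensen's inequality}, arXiv:math/0701922
(2007).

\bibitem{ball} K. Ball, {\em Volumes of sections of cubes and related
problems}, Lecture Notes in Math. {\bf 1376} (1989), 251--260.

\bibitem{barthe} F. Barthe, {\em A continuous version of the
Brascamp--Lieb inequalities}, Lecture Notes in Math. {\bf 1850} (2004),
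53--63.

\bibitem{beck} J. Beck, {\em Sums of distances between points on a sphere
-- an application of the theory of irregularities of distribution to
discrete geometry}, Mathematika {\bf 31} (1984), 33--41.

\bibitem{bmn} B. Bukh, J. Matou\v sek and G. Nivasch, {\em Stabbing
simplices by points and flats}, Discrete Comput. Geom. {\bf 43} (2010),
321--338.

\bibitem{bn} B. Bukh and G. Nivasch, {\em Upper bounds for centerlines},
J. Comput. Geom. {\bf 3} (2012), 20--30.

\bibitem{cll} E.A. Carlen, E.H. Lieb and M. Loss, {\em A sharp analog of
Young's inequality on $S^N$ and related entropy inequalities}, J. Geom.
Anal. {\bf 14} (2004), 487--520.

\bibitem{fdec} {\em Centerpoints, Tverberg partitions and colorful
choices via Forster decomposition}, preprint, arXiv:2612.19446 (2026).

\bibitem{dongas} D.L. Donoho and M. Gasko, {\em Breakdown properties of
location estimates based on halfspace depth and projected outlyingness},
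Ann. Statist. {\bf 20} (1992), 1803--1827.

\bibitem{forster} J. Forster, {\em A linear lower bound on the unbounded
error probabilistic communication complexity}, J. Comput. System Sci.
{\bf 65} (2002), 612--625.

\bibitem{gg} A.Yu. Garnaev and E.D. Gluskin, {\em The widths of a
Euclidean ball}, Dokl. Akad. Nauk SSSR {\bf 277} (1984), 1048--1052.

\bibitem{gordon} Y. Gordon, {\em On Milman's inequality and random
subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math.
{\bf 1317} (1988), 84--106.

\bibitem{klartag} B. Klartag, {\em On nearly radial marginals of
high-dimensional probability measures}, J. Eur. Math. Soc. {\bf 12}
(2010), 723--754.

\bibitem{klartag2} B. Klartag, {\em Super-Gaussian directions of random
vectors}, Lecture Notes in Math. {\bf 2169} (2017), 187--211.

\bibitem{lt} M. Ledoux and M. Talagrand, {\em Probability in Banach
Spaces}, Springer, Berlin (1991).

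\bibitem{mp} A. Magazinov and A. P\'or, {\em An improvement on the Rado
bound for the centerline depth}, Discrete Comput. Geom. {\bf 59} (2018),
477--505.

\bibitem{merkle} M. Merkle, {\em Jensen's inequality for medians}, Stat.
Prob. Letters {\bf 71} (2005), 277--281.

\bibitem{milman} V.D. Milman, {\em A new proof of A. Dvoretzky's theorem
on cross-sections of convex bodies}, Funct. Anal. Appl. {\bf 5} (1971),
288--295.

\bibitem{mn} I. Molchanov and S. Nagy, {\em Depth based on translates of
a convex body: geometry, floating bodies, and empirical theory},
arXiv:2610.26108 (2026).

\bibitem{nsw} S. Nagy, C. Sch\"utt and E. Werner, {\em Halfspace depth
and floating body}, Stat. Surveys {\bf 13} (2019), 52--118.

\bibitem{ps} A. Pilz and P. Schnider, {\em Extending the centerpoint
theorem to multiple points}, arXiv:1810.10231 (2018).

\bibitem{pisier} G. Pisier, {\em Probabilistic methods in the geometry of
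Banach spaces}, Lecture Notes in Math. {\bf 1206} (1986), 167--241.

\bibitem{rado} R. Rado, {\em A theorem on general measure}, J. London
Math. Soc. {\bf 21} (1946), 291--300.

\bibitem{subag} E. Subag, {\em Free energy landscapes in spherical spin
glasses}, arXiv:1804.10576 (2018).

\bibitem{tyler} D.E. Tyler, {\em A distribution-free M-estimator of
multivariate scatter}, Ann. Statist. {\bf 15} (1987), 234--251.

\bibitem{versh} R. Vershynin, {\em High-Dimensional Probability},
Cambridge University Press, Cambridge (2018).

\end{thebibliography}

\end{document}
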